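\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cp}{\mathcal{C}}
\newcommand{\Lb}{\mathcal{B}}
\newcommand{\tl}{\tilde\lambda}
\allowdisplaybreaks

\title{Exact limits of event-triggered moment stabilization\\ over digital channels with random delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the $\eta$-th moment of a continuous-time linear plant with bounded disturbances can be kept bounded over a digital channel that carries one packet at a time, with i.i.d.\ delays that have a density. Our criterion compares the growth rate of $s$-dimensional volumes, for every real $s$ between one and the state dimension, with a R\'enyi-type timing capacity with parameter $\eta/s$. With weak inequalities, the criterion is necessary for every causal sensor. With strict inequalities, it is sufficient whenever the delay is bounded and the plant is controllable and observable from a scalar output. The sensor can then be a fixed relay, which has no plant model, receives no acknowledgments, and sends only a time stamp or an empty packet. Hence the information \emph{implicit} in threshold crossings reaches the same limit as the best encoder. For scalar plants and a sensor that receives acknowledgments, we also prove sufficiency for every nonincreasing delay density, with bounded support or not. We evaluate the limit in closed form for uniform and exponential delays, and compute the critical delay of a linearized inverted pendulum.
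\end{abstract}

\section{Introduction}\label{sec:intro}
Data-rate theorems describe how good the channel of a networked control system has to be. If the channel is noiseless, its bit rate is compared with the entropy rate of the plant~\cite{TM,NE}. If it is noisy and the plant is disturbed, the answer depends on the notion of stability. Shannon capacity governs boundedness in probability, and zero-error capacity governs almost sure boundedness~\cite{MS}. Moments, including the mean square, are governed by the anytime capacity~\cite{SM1} and, for vector plants, by an anytime rate region~\cite{SM2}. These last two objects are defined operationally and are hard to evaluate. Explicit mean-square conditions for channels with a random rate appear in~\cite{MFDN}.

An event-triggered sensor also communicates through the times at which it transmits. In the absence of delay, this permits stabilization at an arbitrarily low bit rate~\cite{KB}. The work~\cite{value} shows, for a given triggering rule, that payload becomes indispensable once the delay passes a critical value. Khojasteh, Hedayatpour, Cort\'es and Franceschetti~\cite{source} ask how much of the value of timing survives disturbances. For a scalar plant and bounded delay they give a sufficient packet size, using a threshold trigger and a quantized time stamp. Their sensor runs a copy of the controller's estimator, and so must learn every reception time. The sequel~\cite{sequel} adds complex plants and a necessary condition for the same class of triggers. These works treat the delay in the worst case.

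Random delays lead to the telephone signaling channel of Anantharam and Verd\'u~\cite{AV}. The work closest to ours is~\cite{phone}, which considers a scalar undisturbed plant, empty packets, and convergence in probability. It shows that the Shannon capacity of this channel gives a necessary condition, and that the condition is essentially sufficient for exponential delays. It leaves open the treatment of payloads, vector plants and disturbances, and anticipates that disturbances may call for a stronger notion of capacity.

We address these three questions together, for moments of every order $\eta>0$ and i.i.d.\ delays with a density. We define timing capacities $\Cp_\rho$ by a single-letter formula, and let $\Lambda(s)$ be the growth rate of $s$-dimensional volumes in open loop. The criterion is
\begin{align}\label{eq:main}
\Lambda(s)<\Cp_{\eta/s}\qquad\text{for all real } s\in[1,n].
\end{align}
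Theorem~\ref{thm:nec} shows that no sensor succeeds if one of these inequalities is strictly reversed. Our main result, Theorem~\ref{thm:relay}, shows that~\eqref{eq:main} is sufficient for bounded delays and for controllable plants that are observable from a scalar output, \emph{even if the sensor is a fixed relay}. The coding is done by the controller, which moves the plant so that the relay answers the questions it wants to ask. In this setting, apart from the case of equality, neither bounded disturbances nor the removal of the encoder changes the set of stabilizable plants. Theorem~\ref{thm:mono} covers scalar plants, a sensor with acknowledgments, and nonincreasing delay densities. For instance, with empty packets and exponential delays of mean $1/\mu$, the mean-square limit on the open-loop gain is $\mu/(3\sqrt3)$, whereas the Shannon capacity is $\mu/e$.

Several of our tools come from earlier work. The formula for $\Cp_\rho$ is a time-weighted form of Gallager's function~\cite{Gal}, and the converse uses Ar{\i}kan's guessing argument~\cite{Ar96}. Resolving a short list by a few error-free transmissions is an idea used in~\cite{Sahai,BL}. Splitting weighted hypotheses at quantiles goes back to Horstein and to posterior matching~\cite{Hor,SF}, and keeping hypotheses that are consistent up to a margin is used in contextual search~\cite{LLS}. Delchamps~\cite{Del} used the control input to extract information from a fixed quantizer. The new difficulty is that a relay cannot select the mode on which it reports, while moment bounds require the channel to be shared correctly among the modes even during rare periods of poor transmission.

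\subsubsection*{Notation}
We write $x^+=\max\{x,0\}$, and use $\log$ and $\ln$ for logarithms to base $2$ and $e$. Capacities are in nats per unit time. The letter $c$ denotes positive constants that may change between occurrences. Whenever $\rho>0$ is given, $\alpha=1/(1+\rho)$.

\section{Problem formulation}\label{sec:setup}
The plant is
\begin{align}\label{eq:plant}
\dot x=Ax+Bu+w,\qquad y=Cx+v,
\end{align}
with $x(t)\in\real^n$ and $y(t)\in\real$. The initial state, the measurable disturbance $w$ and the continuous measurement noise $v$ are deterministic and unknown. They satisfy
\begin{align}\label{eq:bounds}
|x(0)|\le L,\qquad |w(t)|\le M,\qquad |v(t)|\le M,
\end{align}
with known $L>0$ and $M\ge0$.

A packet carries a payload in $\{0,\dots,m-1\}$. Its size is thus $\log m$ bits, and $m=1$ means that packets are empty. The $k$-th packet is sent at time $t_s^k$ and received without error at time $t_c^k$. The delays $\Delta_k=t_c^k-t_s^k$ are independent copies of a random variable $\Delta$ with density $f$, where $f=0$ on $(-\infty,0]$. As in~\cite{sequel,phone}, at most one packet is in transit. The channel discards packets offered while it is busy.

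The controller knows the model and has an exact clock. It computes $u$ causally from the payloads and reception times. We consider two kinds of sensors.
\begin{itemize}
\item A \emph{general sensor} chooses transmission times and payloads by any causal measurable rule. It has a clock and knows the exact state and all past reception times.
\item The \emph{relay} with threshold $J>0$ sees only $y$. If it is armed and $y(t)\ge J$, it \emph{fires}: it offers a packet and becomes disarmed. It is armed again when $y(t)\le0$. The payload is the time stamp $\lfloor t/\delta\rfloor \bmod m$, where $\delta>0$ is the tick of a clock synchronized with the controller. For $m=1$ the relay needs no clock.
\end{itemize}
For $\eta>0$, the closed loop is \emph{$\eta$-stable} if $\E|x(t)|^\eta$ is bounded uniformly over $t\ge0$ and over all $x(0),w,v$ satisfying~\eqref{eq:bounds}.

We now define the two sides of~\eqref{eq:main}. Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the positive parts of the real parts of the eigenvalues of $A$, listed with multiplicity. Put $\Lambda(k)=\lambda_1+\dots+\lambda_k$ for integers $k$, and interpolate linearly in between. Thus $\Lambda(n)$ is the entropy rate of the plant.

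Let $P$ be a finitely supported distribution on $[0,\infty)$. It represents the waiting time between a reception and the next transmission. For $\rho>0$, define
\begin{align}
\Psi_\rho(\theta,P)&=\frac1{m^{\rho}}\int_0^\infty\!\! e^{\theta t}\Big(\sum_\tau P(\tau)f(t-\tau)^{\alpha}\Big)^{1+\rho}dt,\label{eq:psi}\\
\Psi_\rho(\theta)&=\inf_P\Psi_\rho(\theta,P),\nonumber\\
\Cp_\rho&=\sup\{R\ge0:\Psi_\rho(\rho R)<1\},\label{eq:cap}
\end{align}
with $\sup\emptyset=0$. We will often use Jensen's inequality in the form
\begin{align}\label{eq:jensen}
\Big(\sum_\tau P(\tau)f(t-\tau)^{\alpha}\Big)^{1+\rho}\le\sum_\tau P(\tau)f(t-\tau).
\end{align}

\section{Necessary condition}\label{sec:nec}
The first lemma reduces the converse to bounded delays. Let $\Psi^\gamma_\rho$ denote~\eqref{eq:psi} with $f$ replaced by $f_\gamma=f\,1_{[0,\gamma]}$.

\begin{lemma}\label{lem:trunc}
If $\theta>\rho\,\Cp_\rho$ and $\E e^{\theta\Delta}<\infty$, then there is a finite $\gamma$ such that $\Psi_\rho^\gamma(\theta,P)\ge1$ for all $P$.
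\end{lemma}
\begin{proof}
Suppose that for every $\gamma$ some $P_\gamma$ gives a value below $1$. Fix $\rho\,\Cp_\rho<\theta_0<\theta_1<\theta$, and fix $\gamma_0$ with $\int f_{\gamma_0}^\alpha>0$. For $\gamma\ge\gamma_0$, integrate $\sum_\tau P_\gamma(\tau)f_\gamma(t-\tau)^\alpha$ over $[k,k+1+\gamma_0]$ and apply H\"older's inequality. This gives $P_\gamma([k,k+1))\le ce^{-\alpha\theta k}$. Hence $\sum_\tau P_\gamma(\tau)e^{\alpha\theta_1\tau}$ is bounded uniformly in $\gamma$. By Minkowski's inequality,
\[
\Psi_\rho(\theta_1,P_\gamma)^\alpha\le1+c\,\E[e^{\theta_1\Delta};\Delta>\gamma]^\alpha ,
\]
so $\Psi_\rho(\theta_1)\le1$.

Choose $t_0>0$ with $e^{\theta_0t_0}\Prob(\Delta\le t_0)\le1/2$, and let $\kappa=e^{-(\theta_1-\theta_0)t_0}$. Then $e^{\theta_0t}\le\kappa e^{\theta_1t}+(1-\kappa)e^{\theta_0t_0}1_{\{t\le t_0\}}$. With~\eqref{eq:jensen}, this gives $\Psi_\rho(\theta_0)\le\kappa+(1-\kappa)/2<1$, contradicting $\theta_0>\rho\,\Cp_\rho$.
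\end{proof}

\begin{theorem}\label{thm:nec}
Consider the plant~\eqref{eq:plant}, any delay density and any $m\ge1$. If a general sensor and a controller make the loop $\eta$-stable, even only for $M=0$, then $\Lambda(s)\le\Cp_{\eta/s}$ for all $s\in[1,n]$.
\end{theorem}
\begin{proof}
Let $w=v=0$ and $\rho=\eta/s$. Suppose that the loop is $\eta$-stable and that $\rho\,\Cp_\rho<\theta<\rho\Lambda(s)$.

With probability at least $\Prob(\Delta>t)$, nothing is received by time $t$, and the input is then independent of $x(0)$. Two opposite initial states therefore show that $\Prob(\Delta>t)\le ce^{-\eta\lambda_1t}$. Since $\rho\Lambda(s)\le\eta\lambda_1$, Lemma~\ref{lem:trunc} applies and provides $\gamma$. We now fix $t$. No constant below depends on it.

\emph{An $s$-dimensional set of states.} The ellipsoid $e^{At}\{|x|\le L\}$ contains a centered rectangular box whose half-sides $l_1\ge\dots\ge l_n$ are $L/\sqrt n$ times the singular values of $e^{At}$. Put $s_i=\min\{1,(s-i+1)^+\}$, so that $\sum_is_i=s$. On the $i$-th axis take the points $k^{1/s_i}$ for integers $0\le k\le l_i^{s_i}$, or only the origin if $s_i=0$. Write the product of these sets as $\{e^{At}x_j:1\le j\le N\}$. Weyl's inequalities between singular values and eigenvalues give
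\begin{align}\label{eq:N}
N\ge\prod_i\max\{1,l_i\}^{s_i}\ge ce^{\Lambda(s)t}.
\end{align}
A ball of radius $r\ge1$ contains at most $\prod_i(1+(2r)^{s_i})\le cr^s$ of these points.

\emph{The likelihoods cannot separate quickly.} If the channel is empty at time $t$, force a transmission then. This does not affect $x(t)$. Let $o$ be the record of payloads and reception times up to and including the first reception after $t$. Given $x(0)=x_j$ and the earlier record, the next waiting time and payload are determined. So $o$ has a density $L_j(o)$ that is a product of shifted copies of $f$ and of payload indicators.

For a complete or partial record, let $\tilde L_j\le L_j$ be the same product with $f_\gamma$ in place of $f$, and put $\Phi=(N^{-1}\sum_j\tilde L_j^\alpha)^{1+\rho}$. Take a partial record with $\Phi>0$. Weight the indices $j$ in proportion to $\tilde L_j^\alpha$. Let $\pi_i$ be the resulting probability that the next payload is $i$, and let $P_i$ be the conditional distribution of the next waiting time. Integrating over the next payload and inter-reception time $D$ gives
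\[
\int e^{\theta D}\Phi_{\rm next}=\Phi\sum_i\pi_i^{1+\rho}m^\rho\,\Psi^\gamma_\rho(\theta,P_i)\ge\Phi .
\]
Iterate this from the empty record, for which $\Phi=1$. Since $\Phi\le N^{-1}\sum_jL_j$, the records that are incomplete after $k$ receptions contribute at most $e^{\theta t}\Prob(\Delta_1+\dots+\Delta_k\le t)$, which tends to $0$. A complete record with $\Phi>0$ ends by time $t+\gamma$. Therefore
\begin{align}\label{eq:overlap}
\int\Big(\frac1N\sum_jL_j(o)^\alpha\Big)^{1+\rho}do\ge e^{-\theta(t+\gamma)}.
\end{align}

\emph{The moment bound.} Given $o$ and $x(0)=x_j$, the state $x(t)$ equals $e^{At}x_j$ plus a vector that depends only on $o$. Let $r_j(o)=(1+|x(t)|)^s$. At most $cr$ indices have $r_j\le r$, so $\sum_j1/r_j\le c(1+\ln N)$. H\"older's inequality gives
\[
\Big(\sum_jL_j^\alpha\Big)^{1+\rho}\le\Big(\sum_jL_jr_j^\rho\Big)\Big(\sum_j\frac1{r_j}\Big)^{\rho}.
\]
Together with~\eqref{eq:overlap}, this shows that for some $x_j$,
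\[
\E(1+|x(t)|)^\eta\ge c\Big(\frac N{1+\ln N}\Big)^{\rho}e^{-\theta t}.
\]
By~\eqref{eq:N}, the right side is unbounded in $t$, a contradiction.
\end{proof}

\section{Control design}\label{sec:design}
In Sections~\ref{sec:tools}--\ref{sec:stab} we assume that $\Delta\le\gamma$, that $(A,B)$ is controllable, and that $(A,C)$ is observable. The controller works on four time scales. A \emph{probe} asks the relay one threshold question. A \emph{round} uses several probes to produce one informative packet. An \emph{epoch} consists of many rounds followed by an error-free test. A \emph{block} consists of epochs and ends with an update of the state estimate.

\subsection{Three elementary facts}\label{sec:tools}
The first fact is Gallager's optimality condition~\cite{Gal}. It gives bounds that hold for each state, so that no prior is needed.

\begin{lemma}\label{lem:kkt}
Let $V(o|b)$ be finitely many probability densities or mass functions, indexed by $b$, under each of which $e^{\theta D(o)}$ is integrable. Suppose that $P$ minimizes $F(P)=\int e^{\theta D}\bar g^{1+\rho}$, where $\bar g(o)=\sum_bP(b)V(o|b)^\alpha$. Then, whenever $P(b)>0$ and $o\sim V(\cdot|b)$,
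\[
\E\big[e^{\theta D(o)}\big(\bar g(o)/V(o|b)^\alpha\big)^\rho\big]=F(P).
\]
\end{lemma}
\begin{proof}
The left side equals $\int e^{\theta D}\bar g^\rho V(\cdot|b)^\alpha=\alpha\,\partial F/\partial P(b)$. At a minimum it is constant on the support of $P$, and its $P$-average is $F(P)$.
\end{proof}

The second fact converts a drift inequality into a bound in continuous time.

\begin{lemma}\label{lem:drift}
Let $0=t_0<t_1<\cdots$ and $U_k\ge0$ be adapted to a filtration $(\mathcal F_k)$, with $U_0$ constant. Suppose that the expected number of $t_k$ in a unit interval is uniformly bounded, and that
\[
\E[U_{k+1}e^{\epsilon(t_{k+1}-t_k)}\mid\mathcal F_k]\le\kappa U_k+c
\]
for some $\epsilon>0$ and $0\le\kappa<1$. Then $\sum_k\E[U_ke^{-\epsilon(t-t_k)};t_k\le t]$ is bounded uniformly in $t$.
\end{lemma}
\begin{proof}
Let $S$ be a partial sum of $\sum_k\E[U_ke^{\epsilon t_k};t_k\le t]$. It is finite by induction, and $S\le U_0+\kappa S+c\sum_k\E[e^{\epsilon t_k};t_k\le t]$. The last sum is at most $ce^{\epsilon t}$.
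\end{proof}

The third fact says that a scalar output separates most pairs of states, and that $n+1$ one-sided measurements can confine a state.

\begin{lemma}\label{lem:obs}
Let $\delta,\beta>0$.

(i) There is $c>0$ such that, for every $x\ne0$ and for $\sigma$ uniform on $[0,\delta/2]$, we have $\Prob(|Ce^{A\sigma}x|\le c|x|)\le\beta$.

(ii) There are times $0\le t_0<\dots<t_n$ at least $\gamma+\delta$ apart, signs $\varsigma_i$, and $c>0$ such that $\max_i\varsigma_iCe^{At_i}x\ge c|x|$ for all $x$.
\end{lemma}
\begin{proof}
For $x\ne0$, the analytic function $t\mapsto Ce^{At}x$ has only isolated zeros. If (i) failed, there would be unit vectors $x_k\to x$ violating it with $c_k\to0$. The zero set for $x$ would then have positive measure, by the reverse Fatou lemma.

For (ii), choose the times successively so that the first $n$ rows $Ce^{At_i}$ form a basis, and the last row has no zero coordinate in this basis. Each choice excludes only isolated times. Then $\sum_i\kappa_iCe^{At_i}=0$ with all $\kappa_i\ne0$. Let $\varsigma_i$ be the sign of $\kappa_i$. If $\varsigma_iCe^{At_i}x\le0$ for all $i$, these numbers all vanish, so $x=0$. Compactness of the unit sphere gives $c$.
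\end{proof}

\subsection{Probing the relay}
Fix $\epsilon>0$ and put $\tl_i=\lambda_i+\epsilon$. Split $\real^n$ into the $A$-invariant subspaces belonging to the distinct values among the $\lambda_i$. Let $x^{(i)}$ be the component of $x$ in the subspace belonging to $\lambda_i$, so that a subspace of dimension $d$ is listed $d$ times. Give each subspace a Euclidean norm in which $|e^{At}x^{(i)}|\le e^{\tl_it}|x^{(i)}|$ for $t\ge0$. Through Section~\ref{sec:stab} we use the norm $|x|=\max_i|x^{(i)}|$.

A \emph{box with log-radii} $a\in\real^n$ is a translate of $\{x:|x^{(i)}|\le e^{a_i}\text{ for all }i\}$. We always have $a_i=a_j$ when $\lambda_i=\lambda_j$, and we write $\bar a=\max_ia_i$.

Within a block, we measure time from the start of the block, and the controller runs the estimator
\[
\dot{\hat x}=A\hat x+Bu .
\]
The error $z=x-\hat x$ obeys $\dot z=Az+w$. At the start, $z(0)$ lies in a centered box whose log-radii $a$ are known to the controller. The purpose of the block is to locate $\xi(t)=e^{At}z(0)$.

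\begin{lemma}\label{lem:probe}
Given $K,T,\zeta_0>0$, there are $\zeta\in(0,\zeta_0]$, $a_0$ and $c$ such that the following holds on $[0,T]$ whenever $\bar a\ge a_0$. After a set-up of duration $1+\gamma$, the channel is empty. The controller can then perform probes on disjoint intervals $[t,t+\zeta]$, choosing causally each time $t$ and a level $q\in[-\infty,\infty]$. The relay fires only during probes, and in each probe
\begin{align}\label{eq:probe}
\begin{aligned}
\text{it fires}\ &\Rightarrow\ C\xi(t)\ge q-e^{\bar a-K},\\
\text{it does not fire}\ &\Rightarrow\ C\xi(t)\le q+e^{\bar a-K}.
\end{aligned}
\end{align}
Moreover, $|z-\xi|\le e^{a_0-K}$ throughout, $|\hat x(t)|\le c(e^{\bar a}+|\hat x(0)|)$ for $t\le1$, and $|\hat x(t)|\le ce^{\bar a}$ for $t\ge1$.
\end{lemma}
\begin{proof}
On $[0,T]$, the quantities $|z-\xi|$ and $|v|$ are bounded by constants, and $|C\dot\xi|\le ce^{\bar a}$. For small $\zeta$ and large $a_0$ we therefore have $|z-\xi|\le e^{a_0-K}$, $e^{a_0}\ge J$, and
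\begin{align}\label{eq:tol}
|Cz(t')+v(t')-C\xi(t)|\le e^{\bar a-K}\quad\text{if }|t'-t|\le\zeta .
\end{align}
Take $Y=ce^{\bar a}$ strictly larger than all possible values of $|Cz+v|$ and $|C\xi|$.

Let $d\le n$ be the least integer with $CA^{d-1}B\ne0$. The rows $C,\dots,CA^{d-1}$ are independent. During $[0,1]$, use the minimum-energy input to steer $\hat x$ to a point of size $O(Y)$ with $C\hat x=-Y$ and $CA^i\hat x=0$ for $1\le i<d$. Afterwards apply
\[
u=(CA^{d-1}B)^\dagger\big(y_r^{(d)}-CA^d\hat x\big),
\]
where $\dagger$ denotes a right inverse. Then $C\hat x=y_r$ for every smooth reference $y_r$ that starts as the constant $-Y$.

Outside probes let $y_r=-Y$. Then $y<0$, so the relay is armed and silent, and the channel is empty by time $1+\gamma$. For a probe, clip $q$ to $[-Y,Y]$. Add to $y_r$ a smooth bump of fixed shape, supported in $[t,t+\zeta]$, of height $Y+J-q$. During the probe $y\le J-q+Cz+v$, with equality at the top of the bump. So~\eqref{eq:probe} follows from~\eqref{eq:tol}. A level below $-Y$ always causes firing and a level above $Y$ never does, so clipping preserves~\eqref{eq:probe}.

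Finally, on $[1,T]$ the estimate solves a fixed linear equation whose initial value and forcing are $O(Y)$. This gives the bounds on $\hat x$, whatever the zeros of the plant.
\end{proof}

If the controller waits $\gamma$ after a probe that began with an empty channel, it learns with certainty whether the relay fired, and the channel is empty again. We call this a \emph{slow probe}. Slow probes are inefficient, and we use them only in the tests.

\subsection{Rounds}
Divide time into frames of $m$ ticks. A round starts at a frame boundary, from which we measure time here. It uses a finite set $\Lb$ of \emph{labels} $b=(k,j)$, with integers $k\ge0$ and $0\le j<m$. The controller chooses an offset $\sigma\in[0,\delta/2]$ and levels $q_b$. It schedules a probe of level $q_b$ at time $(km+j)\delta+\sigma$ for each label, the last level being $-\infty$. We take $\zeta<\delta/2$, so that a firing in probe $(k,j)$ has time stamp $j$.

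The \emph{true label} is that of the first probe in which the relay fires. The channel discards further firings until this packet arrives, at a time $t_c$. The controller starts no probe after $t_c$. The \emph{outcome} $o$ and the duration $D$ of the round are as follows.
\begin{itemize}
\item If $t_c$ lies outside the probes and the payload is $j$, put $l=\lceil(t_c-j\delta-\sigma)/(m\delta)\rceil$. Then $o=(l,j)$ and $D=(l+1)m\delta>t_c$.
\item If $t_c$ lies within a probe, a second packet may be sent. The outcome is then an erasure. The round ends at the first frame boundary at least $\gamma$ after the end of that probe.
\end{itemize}
In both cases the round leaves the channel empty. There are finitely many outcomes, and $D$ is bounded above and is at least $m\delta$.

\begin{lemma}\label{lem:round}
Suppose $\Psi_\rho(\theta)<1$. For every sufficiently small $\delta$, there are a label set $\Lb$, a distribution $P$ on $\Lb$, numbers $g(b,o)>0$, and constants $\beta\in(0,1)$ and $\zeta_0\in(0,\delta/2)$ with the following property. If $\zeta\le\zeta_0$, then for every offset, all levels, and every past for which the true label is $b$,
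\begin{align}\label{eq:round}
\E\bigg[e^{\theta D}\bigg(\frac{\sum_{b'}(P(b')+\beta)g(b',o)}{g(b,o)}\bigg)^{\rho}\bigg]\le1 .
\end{align}
\end{lemma}
\begin{proof}
For $b=(k,j)$, let $V(\cdot|b)$ be the law of the ideal outcome $(k+\lceil\Delta/(m\delta)\rceil,j)$. Take $P_0$ with $\Psi_\rho(\theta,P_0)<1$. Let $P$ be the law of $(\lceil\tau/(m\delta)\rceil,j)$, where $\tau\sim P_0$ and $j$ is uniform and independent.

For each $\tau$, spread the probability of each value $l$ uniformly over the $l$-th frame. As $\delta\to0$, the resulting density converges in $L^1$ to $f(\cdot-\tau)$. The supports stay bounded, and the analogue of~\eqref{eq:jensen} gives uniform integrability. Hence the quantity $F(P)$ of Lemma~\ref{lem:kkt} converges to $\Psi_\rho(\theta,P_0)$, and is below $1$ for small $\delta$.

Replace $P$ by a minimizer of $F$ on the same finite set, and let $\Lb$ be its support. By Lemma~\ref{lem:kkt}, inequality~\eqref{eq:round} holds strictly for ideal outcomes, with $g=V^\alpha$ and $\beta=0$. It remains strict with $g=V^\alpha+\beta$ and a small $\beta>0$. Put $g=1$ on the erasure.

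The true label and the firing time are determined before the delay is drawn. The actual outcome differs from the ideal one only if $\Delta$ is within $\zeta$ of a multiple of $\delta$. This has vanishing probability as $\zeta\to0$, and the expression inside the expectation is bounded.
\end{proof}

\subsection{Locating the state}
The next result is the core of the design. The controller searches for $\xi(t)$ at a prescribed resolution $e^{\ell(t)}$. Define
\[
\chi_i(t)=(a_i+\tl_it-\ell(t))^+,\qquad\bar\chi(t)=\sum_{i=1}^n\max_{t'\le t}\chi_i(t').
\]
Thus $\chi_i(t)$ is the number of nats needed to resolve mode $i$ at time $t$.

\begin{lemma}\label{lem:search}
Suppose that~\eqref{eq:probe} and~\eqref{eq:round} hold, with $\theta>0$. For every sufficiently large multiple $H$ of $m\delta$, there is $c_H$ with the following property. Let $T$ be a multiple of $H$, and let $\ell$ be convex and nondecreasing on $[0,T]$ with $\ell(0)=\bar a-K$. Then the controller has a procedure that may announce a point and stop at one of the times $H,2H,\dots,T$, such that:

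(i) a point announced at time $t$ is within $c_He^{\ell(t)}$ of $\xi(t)$;

(ii) for $t=kH\le T$, the probability of no announcement up to and including time $t$ is at most $e^{\rho\bar\chi(t)-(\theta-\epsilon)t}$.

Neither $c_H$ nor the lower bound on $H$ depends on $K$, $T$, $a$, $\ell$ or $\zeta\le\zeta_0$.
\end{lemma}
\begin{proof}
Epochs have length $H$. We write $c_H$ for constants with the stated independence.

\emph{Step 1: weighted cells.} The controller keeps a finite list of weighted boxes, called cells. At time $kH$ their log-radii are $a_i+\tl_ikH-\chi_i(kH)\le\ell(kH)$. At time $0$ they have weight $1$ and cover the box known to contain $z(0)$. During an epoch their centers follow the flow $e^{At}$. At the start of the next epoch, the image of each cell under $e^{AH}$ is covered by cells of the new size, each of which inherits the weight of its parent.

A $d$-dimensional ball can be covered by at most $(3\kappa)^d$ balls that are smaller by a factor $\kappa\ge1$. Each $\chi_i$ is the positive part of a concave function, so it is first nondecreasing and then nonincreasing. Hence the product of the covering numbers used in the first $k$ epochs is at most
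\begin{align}\label{eq:cover}
3^{nk}e^{\bar\chi(kH)}.
\end{align}

For the analysis, follow one line of descent of cells that contain $\xi$ at the start of each epoch, and call its current member the \emph{true cell}. Let $Z\ge1$ be the total weight divided by the weight of the true cell. Cells will be removed from the list, and we set $Z=0$ once the true cell has been removed.

Consider the epoch that starts at $kH$. Choose $r=c_He^{\ell(kH)}\ge e^{\bar a-K}$ so that, throughout the epoch, the center of the true cell is within $r$ of $\xi$ and satisfies~\eqref{eq:probe} with tolerance $r$ in place of $e^{\bar a-K}$.

\emph{Step 2: rounds.} Call a cell \emph{compatible} with $b$ if its center is consistent, up to tolerance $r$, with firing in probe $b$ and silence in the earlier probes of the round. The true cell is compatible with the true label. After outcome $o$, multiply the weight of each cell by the sum of $g(b,o)$ over its compatible labels.

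Put $\beta_2=\beta/(|\Lb|+1)$ and $\beta_1=\beta_2^2/(2|\Lb|)$. Call the list \emph{spread} if, at the start of the round, the centers in any ball of radius $Qr$ carry at most a fraction $\beta_1$ of the weight. We claim that if the constant $Q$ is large and the list is spread, the offset and levels can be chosen so that the cells compatible with $b$ carry a fraction at most $P(b)+\beta$, for every $b$.

Draw two cells independently according to the weights, and draw $\sigma$ uniformly. With probability at least $1-\beta_1$, the centers are more than $Qr$ apart. By Lemma~\ref{lem:obs}(i), for large $Q$, their outputs at any given probe time are then within $2r$ with conditional probability at most $\beta_1$. So for some $\sigma$, the probabilities of outputs within $2r$ sum to at most $2|\Lb|\beta_1=\beta_2^2$ over the probes. With this $\sigma$, at each probe time, every output interval of length $2r$ carries a fraction at most $\beta_2$ of the weight.

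Now choose the levels in temporal order. Assign to $b$ the unassigned cells whose center has output at least $q_b$ at probe $b$. We can choose $q_b$ so that the fraction assigned so far is at most the cumulative $P$-probability, and falls short of it by at most $\beta_2$. The cells assigned to $b$ then carry at most $P(b)+\beta_2$. A cell that is compatible with $b$ but assigned elsewhere has output within $r$ of one of the levels. Such cells carry at most $|\Lb|\beta_2$. This proves the claim.

If the list is not spread, remove the cells whose centers lie in an offending ball. Record the center of this ball, moving with the flow, as a \emph{candidate}. Before each round, repeat this at most $k_1$ times, where $(1-\beta_1)^{k_1}\le\beta$. If the list becomes spread and nonempty, use the levels of the claim. Otherwise use arbitrary levels; at most a fraction $\beta$ of the weight then remains. In both cases, the removals and the round together multiply the total weight by at most $\sum_b(P(b)+\beta)g(b,o)$. By~\eqref{eq:round},
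\begin{align}\label{eq:super}
\E[Z_{\rm after}^\rho e^{\theta D}\mid\text{past}]\le Z_{\rm before}^\rho .
\end{align}

\emph{Step 3: the test.} An epoch produces at most $N=k_1H/(m\delta)$ candidates. If it produces none, there is no test and no announcement. If the true cell has been removed in this epoch, which we call the \emph{good case}, some candidate is within $r_0=c_He^{\ell(kH)}\ge r$ of $\xi$ when the test begins.

Let $Q_1>1$ be a large constant depending on $H$. For some $r_1=Q_1^jr_0$ with $0\le j\le N^2$, no distance between two candidates lies in $(r_1,Q_1r_1]$. Keep a maximal set of candidates with mutual distances above $r_1$, and hence above $Q_1r_1$. In the good case, one of these is within $2r_1$ of $\xi$. For the rest of the epoch, its output error plus the probe tolerance is at most $r_2=c_Hr_1$, where this $c_H\ge1$ does not depend on $Q_1$.

Apply Lemma~\ref{lem:obs}(i) with probability $1/N^2$ to each pair. For large $Q_1$, every time window of length $\delta/2$ in the rest of the epoch then contains a time at which the outputs of the kept candidates are more than $2r_2$ apart. Make a slow probe at such a time, with level midway between the two middle outputs, and retain the half indicated by the answer. After at most $\lceil\log N\rceil$ slow probes, one candidate $\check\xi$ remains. In the good case it is the one close to $\xi$.

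Next make $n+1$ slow probes at a translate of the times in Lemma~\ref{lem:obs}(ii), with levels $C\check\xi+2\varsigma_ir_2$. Announce $\check\xi$ at the end of the epoch if exactly the probes with $\varsigma_i=-1$ fire. By~\eqref{eq:probe}, this always happens in the good case. Whenever it happens, $\varsigma_iC(\xi-\check\xi)\le3r_2$ at each of these probes, so Lemma~\ref{lem:obs}(ii) proves (i).

\emph{Step 4: counting.} The test lasts $O(\ln H)$, while the set-up and single rounds last $O(1)$. So each epoch can contain rounds of total duration at least $H-c\ln H$, followed by the test and by idle time. If there is no announcement in $k$ epochs, the true cell has not been removed and $Z\ge1$. By~\eqref{eq:cover}, \eqref{eq:super} and optional stopping over a bounded number of rounds, this has probability at most
\[
\E Z^\rho\le\big(3^{nk}e^{\bar\chi(kH)}\big)^\rho e^{-\theta k(H-c\ln H)} .
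\]
This proves (ii) once $\rho n\ln3+\theta c\ln H\le\epsilon H$.
\end{proof}

\subsection{Stabilization with the relay}\label{sec:stab}
It remains to choose $\rho$ and $\ell$ in each block. The parameter $\rho$ will reflect how many modes currently dominate the uncertainty. The resolution will follow the growth rates of the modes from the slowest to the fastest, so that little of the information counted in $\bar\chi$ is wasted.

\begin{theorem}\label{thm:relay}
Consider the plant~\eqref{eq:plant} with $(A,B)$ controllable and $(A,C)$ observable, a delay density with bounded support, and any $m\ge1$ and $\eta>0$. Assume~\eqref{eq:main}. Then, for every sufficiently small tick $\delta$ and all $L$, $M$ and $J$, there is a deterministic controller that makes the loop with the relay $\eta$-stable.
\end{theorem}
\begin{proof}
\emph{Parameters.} Let $\vartheta(\rho)=\rho\Lambda(\eta/\rho)$ for $\rho\in[\eta/n,\eta]$. By~\eqref{eq:main}, $\Psi_\rho(\vartheta(\rho))<1$. For fixed $P$, the function~\eqref{eq:psi} is continuous in $(\rho,\theta)$, by~\eqref{eq:jensen} and dominated convergence. So $\{(\rho,\theta):\Psi_\rho(\theta)<1\}$ is open. By compactness, there is $\epsilon_0>0$ with $\Psi_\rho(\vartheta(\rho)+3\epsilon_0)<1$ on $[\eta/n,\eta]$.

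Choose a finite set $\mathcal R\subset[\eta/n,\eta]$ such that each $\rho^*$ in this interval has a $\rho\in\mathcal R$ with
\begin{align}\label{eq:grid}
\rho\le\rho^*,\qquad\vartheta(\rho^*)\le\vartheta(\rho)+\epsilon_0 .
\end{align}
Let $\epsilon=\epsilon_0/(1+\eta+n\eta)$. Fix $\delta$, $\zeta_0$, $H$ and $c_H$ so that Lemmas~\ref{lem:round} and~\ref{lem:search} apply to every $\rho\in\mathcal R$ with $\theta=\vartheta(\rho)+3\epsilon_0$. We will choose $K$ next, and then a constant $G$.

\emph{The resolution.} Let $\mu_1<\dots<\mu_d$ be the distinct values of the $\tl_i$. Choose multiples $0=T_0<T_1<\dots<T_d=T$ of $H$ with
\[
K+\mu_dT_{j-1}\le\epsilon T_j .
\]
Take $\zeta$ and $a_0$ from Lemma~\ref{lem:probe}. Let $\ell(0)=\bar a-K$, and let $\ell$ have slope $\mu_j$ on $[T_{j-1},T_j]$.

If $\tl_i=\mu_j$, then $\chi_i$ is nondecreasing up to $T_{j-1}$, constant on $[T_{j-1},T_j]$, and nonincreasing afterwards. It therefore equals its running maximum until $T_j$, and it never exceeds $K+\mu_dT_{j-1}\le\epsilon T_j$. Writing $\chi=\sum_i\chi_i$, we obtain
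\begin{align}\label{eq:waste}
K\le\bar\chi(t)\le\chi(t)+n\epsilon t,\qquad\bar\chi(T)\le n\epsilon T .
\end{align}

\emph{One block.} We maintain $a_i\ge a_0$ for all $i$, starting from $\hat x(0)=0$ and a box that contains all initial states. Define
\[
U(a)=\Big(\sum_{i=1}^ne^{a_i/G}\Big)^{\eta G}\ge e^{\eta\bar a},\qquad p_i=\frac{e^{a_i/G}}{\sum_je^{a_j/G}} .
\]
Let $\rho^*=\eta\max_ip_i$, and choose $\rho$ by~\eqref{eq:grid}. A probability vector with entries at most $1/s$ satisfies $\sum_ip_i\lambda_i\le\Lambda(s)/s$. Hence $\theta_p=\eta\sum_ip_i\tl_i$ is at most $\vartheta(\rho^*)+\eta\epsilon$, and
\begin{align}\label{eq:slack}
\theta_p+\rho n\epsilon-(\theta-\epsilon)\le-\epsilon_0 .
\end{align}

Run the procedure of Lemma~\ref{lem:search} with this $\rho$. If it announces a point at time $\Theta$, put $I=1$, and add to $\hat x$ those components of the point for which $\chi_i(\Theta)>0$. Otherwise put $I=0$ and $\Theta=T$. The block ends at time $\Theta$. By Lemmas~\ref{lem:probe} and~\ref{lem:search}(i), the new error lies in the centered box with log-radii
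\[
a_i'=\max\{a_0,\ a_i+\tl_i\Theta-I\chi_i(\Theta)+\ln(c_H+2)\}.
\]

\emph{Drift.} If $\bar a<a_0+K$, then $U(a')$ is bounded by a constant. Suppose that $\bar a\ge a_0+K$. The second entry of the maximum is then the larger one, and $|a_i'-a_i|$ is bounded independently of $a$ and $G$. The function $\ln U$ has gradient $\eta p$, and its Hessian is $O(1/G)$ uniformly. Also, $\chi_i(\Theta)>0$ implies $a_i\ge\bar a-K-\mu_dT$, and so $\eta p_i\ge\rho-O(1/G)$. For $G$ sufficiently large in terms of $K$ and $T$, it follows that
\begin{align}\label{eq:ratio}
U(a')/U(a)\le c_1e^{\theta_p\Theta-\rho I\chi(\Theta)},
\end{align}
where $c_1=e\,(c_H+2)^\eta$ does not depend on $K$.

Consider the contribution to $\E[U(a')/U(a)]$ of an announcement at $t=kH$. By Lemma~\ref{lem:search}(ii), this event has probability at most $e^{\rho\bar\chi(t)-(\theta-\epsilon)(t-H)}$. It also has probability at most $1$. By~\eqref{eq:waste}--\eqref{eq:ratio}, the contribution is therefore at most
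\[
c_1\min\{e^{\theta H-\epsilon_0kH},\ e^{\theta kH-\rho K}\}.
\]
The sum over $k$ tends to $0$ as $K\to\infty$, by dominated convergence. By Lemma~\ref{lem:search}(ii) and the last inequality in~\eqref{eq:waste}, the event $I=0$ contributes at most $c_1e^{-\epsilon_0T}$, and $T\ge K/\epsilon$. Since $\mathcal R$ is finite, we can fix $K$, and then $G$, so that in all cases
\[
\E[U(a')\mid\text{past}]\le U(a)/4+c .
\]

\emph{Conclusion.} The value of $\bar a$ changes by a bounded amount per block, and the jump of $\hat x$ is $O(e^{\bar a})$. By Lemma~\ref{lem:probe}, $|x|\le|\hat x|+|z|\le ce^{\bar a}$ throughout each block, so $|x|^\eta\le cU(a)$. Blocks last between $H$ and $T$. Lemma~\ref{lem:drift}, with exponent $(\ln2)/T$ and $\kappa=1/2$, now bounds $\E|x(t)|^\eta$. No constant depends on $x(0)$, $w$ or $v$.
\end{proof}

Letting $\eta\to0$ connects this result to the Shannon capacity
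\[
\Cp_0=\sup_W\frac{\ln m+I(W;W+\Delta)}{\E(W+\Delta)} .
\]
Here $I(\cdot\,;\cdot)$ is mutual information, and $W\ge0$ takes finitely many values and is independent of $\Delta$. For $m=1$ this is the timing capacity used in~\cite{AV,phone}.

\begin{corollary}\label{cor:shannon}
Consider a plant and a delay density as in Theorem~\ref{thm:relay}. If $\Lambda(n)<\Cp_0$, then the relay with a sufficiently small tick achieves $\eta$-stability for some $\eta>0$. In particular, it keeps the state bounded in probability.
\end{corollary}
\begin{proof}
Let $P$ be the law of a $W$ for which the ratio exceeds $\Lambda(n)$. The function $\rho\mapsto\Psi_\rho(\rho\Lambda(n),P)$ equals $1$ at $\rho=0$. Its derivative there is $\Lambda(n)\E(W+\Delta)-I(W;W+\Delta)-\ln m<0$. Differentiation under the integral is justified because $W+\Delta$ and the likelihood ratios $f(t-\tau)/\sum_{\tau'}P(\tau')f(t-\tau')$ are bounded. By continuity in $\theta$, we get $\Lambda(n)<\Cp_\rho$ for all small $\rho$. Hence~\eqref{eq:main} holds for small $\eta$.
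\end{proof}

\subsection{Unbounded delays}
Slow probes are unavailable when the delay is unbounded. For scalar plants, a monotonicity property replaces them. If larger errors trigger earlier and $f$ is nonincreasing, then a nonincreasing weight function keeps this shape after every reception. Its total mass then controls the size of the error.

\begin{theorem}\label{thm:mono}
Consider the plant~\eqref{eq:plant} with $n=1$, $A>0$ and $B\ne0$, any $m\ge1$, and a density $f$ that is nonincreasing on $(0,\infty)$. If $A<\Cp_\eta$, then there are a general sensor and a controller that make the loop $\eta$-stable.
\end{theorem}
\begin{proof}
Let $\rho=\eta$. Choose $\theta=\eta A+\epsilon$ with $\epsilon>0$, and $P$ with $\kappa=\Psi_\eta(\theta,P)<1$. Then $\E e^{\theta\Delta}<\infty$. We may assume that $P$ minimizes $\Psi_\eta(\theta,\cdot)$ among the distributions on its support. Let $p_0$ be its smallest positive mass. Put $g(\tau,D)=f(D-\tau)^\alpha$ and $\bar g(D)=\sum_\tau P(\tau)g(\tau,D)$.

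Sensor and controller run the same estimator $\hat x$, which jumps at the reception times $t_k$, with $t_0=0$. At each $t_k$ they share a bounded, integrable, nonincreasing function $\psi\ge0$ on $[0,\infty)$. The error after the jump satisfies $z\ge0$ and $\psi(z)>0$. By monotonicity,
\[
Z=\frac1{\psi(z)}\int\psi\ \ge\ z .
\]
Initially $\hat x=-L$ and $\psi=1_{[0,2L]}$. Fix a large constant $Q$. Each transmission has three steps.

\emph{Flattening.} We first arrange that $\int\psi\ge Q\psi(0)$. If this fails and $\psi$ vanishes beyond $Q$, replace $\psi$ by $1_{[0,Q]}$. If it fails otherwise, there is by continuity a height $h\in(0,\psi(0))$ with $\int\min\{\psi,h\}=Qh$, and we replace $\psi$ by $\min\{\psi,h\}$. The new value of $Z$ is at most $\max\{Z,Q\}$.

\emph{Transmission.} Split $[0,\infty)$ into $m$ consecutive intervals of equal $\psi$-mass. Split each of them into subintervals with mass fractions $P(\tau)$, in decreasing order of $\tau$. All intervals are closed on the left and open on the right. If $z$ lies in subinterval $\tau$ of interval $j$, the sensor waits $\tau$ and sends $j$.

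The packet arrives after a total time $D=\tau+\Delta$. Let $\tilde\psi$ equal $g(\tau',D)\psi$ on each subinterval $\tau'$ of interval $j$, and $0$ elsewhere. Since $f$ is nonincreasing, $\tilde\psi$ vanishes to the left of a point $x_0\le z$ and is nonincreasing on $[x_0,\infty)$. Moreover,
\[
\int\tilde\psi=\frac{\bar g(D)}m\int\psi,\qquad\tilde\psi(x_0)\le\frac m{Qp_0}\int\tilde\psi .
\]

\emph{Jump.} Put $b=M/A$. The error at reception is $e^{AD}(z+\omega)$ with $|\omega|\le b$. Add $e^{AD}(x_0-b)$ to $\hat x$. The new error $z'$ satisfies $0\le e^{-AD}z'\le z-x_0+2b$. Define
\[
\psi'(x)=\tilde\psi\big(x_0+(e^{-AD}x-2b)^+\big).
\]
Then $\psi'(z')\ge\tilde\psi(z)>0$ almost surely, and $\int\psi'=e^{AD}(\int\tilde\psi+2b\tilde\psi(x_0))$.

Combining the three steps gives
\[
Z'\le\max\{Z,Q\}\Big(1+\frac{2bm}{Qp_0}\Big)\frac{e^{AD}\bar g(D)}{m\,g(\tau,D)} .
\]
By Lemma~\ref{lem:kkt}, for large $Q$ there is $\kappa'<1$ with $\E[Z'^\eta e^{\epsilon D}\mid\text{past}]\le\kappa'(Z^\eta+Q^\eta)$. The inter-reception times dominate the i.i.d.\ delays. Hence Lemma~\ref{lem:drift} applies to $U_k=1+Z_k^\eta$.

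Take $u=-F\hat x$ with $BF-A>\epsilon/\eta$. Then $\dot x=(A-BF)x+BFz+w$, and so
\[
|x(t)|\le c+c\sup_{t'\le t}e^{-\epsilon(t-t')/\eta}|z(t')| .
\]
On $[t_k,t_{k+1})$ we have $|z(t')|\le(Z_k+b)e^{A(t'-t_k)}$. Therefore
\[
|x(t)|^\eta\le c+c\sum_{k:\,t_k\le t}U_ke^{-\epsilon(t-t_k)}e^{\theta(t_{k+1}-t_k)} .
\]
The last factor has bounded conditional mean, so Lemma~\ref{lem:drift} completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}
We now evaluate the criterion for two delay distributions and apply it to the pendulum of~\cite{source}.

\subsection{Uniform and exponential delays}
\begin{proposition}\label{prop:closed}
(i) If $\Delta$ is uniform on $[0,\gamma]$, then $\Cp_\rho$ is the unique positive root $R$ of
\begin{align}\label{eq:unif}
(1-e^{-R\gamma})\Big(\frac{e^{\rho R\gamma}-1}{\rho R\gamma}\Big)^{1/\rho}=m .
\end{align}
(ii) If $\Delta$ is exponential with mean $1/\mu$, then
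\begin{align}\label{eq:exp}
\Cp_\rho=\begin{cases}m\mu\,(1+\rho)^{-1-1/\rho},&m^\rho\le1+\rho,\\ \mu\,(1-m^{-\rho})/\rho,&m^\rho\ge1+\rho.\end{cases}
\end{align}
\end{proposition}
\begin{proof}
(i) For $t\in[0,\gamma)$ and $k\ge0$, let $\pi_k(t)$ be the $P$-mass of $(t+(k-1)\gamma,t+k\gamma]$. These masses sum to $1$, and
\[
\Psi_\rho(\rho R,P)=\frac1{m^\rho\gamma}\int_0^\gamma e^{\rho Rt}\sum_ke^{\rho Rk\gamma}\pi_k(t)^{1+\rho}dt .
\]
By H\"older's inequality, the sum is at least $(\sum_ke^{-Rk\gamma})^{-\rho}=(1-e^{-R\gamma})^\rho$. Truncations of $P(k\gamma)\propto e^{-Rk\gamma}$ approach this bound for all $t$ at once. The left side of~\eqref{eq:unif} increases from $0$ to $\infty$ with $R$, which proves (i).

(ii) The function $h(t)=\sum_\tau P(\tau)f(t-\tau)^\alpha$ has integral $\mu^{\alpha-1}/\alpha$. H\"older's inequality gives
\[
\Psi_\rho(\rho R,P)\ge\Big(\frac R{m\mu}\Big)^\rho(1+\rho)^{1+\rho},
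\]
with equality when $h(t)\propto e^{-Rt}$. For $0<R\le\alpha\mu$, equality is obtained from a waiting time $W$ that is $0$ with probability $R/(\alpha\mu)$ and is otherwise exponential with rate $R$. The finitely valued times $\min\{k,\lfloor kW\rfloor/k\}$ give $h(t)\le ce^{-Rt}$ uniformly in $k$. They approach the bound by dominated convergence.

For $\alpha\mu\le R<\mu/\rho$, consider the point mass at $0$. There, the partial derivative of $\Psi_\rho(\rho R,\cdot)$ with respect to $P(\tau)$ is proportional to $e^{\rho(R-\alpha\mu)\tau}$, which is smallest at $\tau=0$. By convexity the point mass is optimal, and $\Psi_\rho(\rho R)=m^{-\rho}\mu/(\mu-\rho R)$. For $R\ge\mu/\rho$ the value is infinite. Solving $\Psi_\rho(\rho R)=1$ gives~\eqref{eq:exp}.
\end{proof}

For $m=1$, the expression~\eqref{eq:exp} also occurs in Ar{\i}kan's analysis of block coding over the exponential-server queue, where $\rho=1$ gives the cutoff rate $\mu/4$~\cite{Ar02}. Theorems~\ref{thm:nec} and~\ref{thm:mono} show that~\eqref{eq:exp} is the exact limit for moment stabilization of scalar plants. In mean square, the limit on $A$ is $\mu/(3\sqrt3)$ for empty packets. For $m\ge2$ it is $\mu(1-m^{-2})/2$, and it is reached by transmitting as soon as the channel is free. With exponential delays, one payload bit thus removes all the benefit of timing for mean-square stabilizability.

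Timing keeps its value under uniform delays. By~\eqref{eq:unif}, the critical packet size for an unstable scalar plant is
\[
\frac1\eta\log\frac{e^{\eta A\gamma}-1}{\eta A\gamma}-\log\frac1{1-e^{-A\gamma}}\quad\text{bits},
\]
and empty packets suffice when this number is negative. The first term is what~\eqref{eq:psi} gives for zero waiting time. The second is the exact value of the timing of one packet, and it is the same for every moment. As $\eta\to\infty$, the critical size tends to $\log(e^{A\gamma}-1)$, which matches the worst-case lower bound in~\cite{sequel} for $M=0$.

For vector plants, the entropy rate alone does not decide stabilizability. Take uniform delays, $m=1$ and $\eta=2$. A scalar plant has critical value $\Lambda(1)\gamma=\Cp_2\gamma\approx0.905$. For a second-order plant with an unstable complex pair, the binding case of~\eqref{eq:main} is $s=2$, because $\rho\,\Cp_\rho$ is nondecreasing by the power mean inequality. Its critical value is $\Lambda(2)\gamma=\Cp_1\gamma\approx0.931$.

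\subsection{Inverted pendulum}
The linearized pendulum on a cart in~\cite{source} has eigenvalues $5.5651$, $0$, $-0.1428$ and $-5.6041$. It is controllable, and it is observable from the cart position. Here $\Lambda(s)=5.5651$ for all $s$. Let the delay be uniform on $[0,\gamma]$. The root of~\eqref{eq:unif} decreases with $\rho$, so the binding case is $s=1$.

With empty packets, the critical delay bound for mean-square stability is $\gamma\approx0.1625$ seconds. With one-bit packets it is $\gamma\approx0.2732$ seconds. Below these values, a single relay on the cart position suffices, under any bounded disturbance. Above them, no sensor succeeds, even with the full state and acknowledgments. For reference, the design in~\cite{source} uses both of these and four-bit packets at $\gamma=0.1$ seconds, for the stronger objective of a deterministic bound.

\section{Conclusions}\label{sec:conc}
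We have determined, up to the case of equality, when a disturbed linear plant can be stabilized in a given moment over a one-packet channel with bounded i.i.d.\ delays having a density. The result covers controllable plants observable from a scalar output, and the limit is reached by a fixed relay. For scalar plants and a sensor with acknowledgments, the same criterion is exact for all nonincreasing delay densities.

The relay controller establishes a limit and is not meant as a practical design. It needs an exact model, long lists of cells and large inputs, and we have not optimized its moment bound. Open problems include the least average triggering rate and the least moment bound inside the stabilizable region, and sufficiency for unbounded delays beyond the cases of Theorem~\ref{thm:mono}.

\end{document}
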